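\documentclass[envcountsect,envcountsame,runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Tradeoffs between Passes, Memory and Redundancy in Streaming Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Passes, Memory and Redundancy}
\institute{}
\maketitle

\begin{abstract}
Gagie proved a tradeoff between memory and redundancy, tight up to factors of $n^\epsilon$, for streaming compression with one tape. We extend it to any constant number of read/write tapes and make the number of passes a parameter. Consider deterministic algorithms with $M\ge\log n$ bits of memory, and strings $s$ of length $n$ over an alphabet of constant size $\sigma$. If $p$ passes suffice either to store every $s$ in, or to recover it from, $O(nH_k(s))+\sigma^k\rho$ bits for all $k$, where $\rho\ge1$, then $\rho\ge n/(2^{O(p)}M)$. Conversely, $O(p)$ passes, $O(M)$ bits and $O(1)$ tapes of polynomial length give $\rho=O((1+n/(2^pM))\log n)$. Thus, for $M\le n/\log^2n$, the bound $O(nH_k(s)+\sigma^k\log n)$ takes $\Theta(\log(n/M))$ passes. For compression with one tape and a given $k\ge1$, we show the optimal redundancy is $n2^{-\Theta(pM/\sigma^k)}$, up to constant factors and an additive $O(\sigma^k\log n)$.
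\end{abstract}

\section{Introduction}\label{sec:intro}

A compressor that uses contexts of length $k$ over an alphabet of size $\sigma$ has $\sigma^k$ contexts to keep track of. When their statistics do not fit in memory, it may try to compensate by scanning the data several times. How much this helps depends on what it may do with its tapes. We study three models, each equipped with a write-only output:
\begin{description}
\item[1. Multipass:] The input is on a read-only tape, which is scanned from left to right in each pass~\cite{MP80}.
\item[2. W-Streams:] Each pass also writes, from left to right, the tape that the next pass will read~\cite{Ruh03}.
\item[3. Read-Write:] There is a constant number of read/write tapes with independent heads, and a new pass begins whenever a head reverses~\cite{GS05}.
\end{description}

Let $s$ have length $n$ and $k$th-order empirical entropy $H_k(s)$. Gagie~\cite{Gag07} showed that one pass and $O(n^c)$ bits of memory suffice to store $s$ in $nH_k(s)+O(\sigma^kn^{1-c+\epsilon})$ bits for all $k$. He also showed that, with this memory and polylogarithmically many passes, $O(nH_k(s)+\sigma^kn^{1-c-\epsilon})$ is out of reach in the first two models. In the third he used the Burrows-Wheeler Transform~\cite{BW94} (BWT) to reach $O(nH_k(s)+\sigma^k\log n)$ bits in $O(\log^2n)$ passes. He later reduced this to $O(\log n)$ passes for compression~\cite{Gag13}, using a general simulation of logarithmic space~\cite{CY91,HS08}. The later paper leaves two questions open. First, can several passes over one tape give a better tradeoff than one pass? Second, are $\Omega(\log n)$ passes over several tapes needed for entropy-only bounds? They are needed to compute the BWT~\cite{Gag07,Gag13}, but that does not exclude other ways of compressing. The hard strings for one tape are of no use here: they are periodic, and two tapes can verify a period in $O(1)$ passes by comparing the input with a shifted copy.

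In this paper we answer both questions affirmatively, the second for bounds whose additive term is $O(\sigma^k)$. All our results concern deterministic algorithms, constant $\sigma$ and $M\ge\log n$ bits of memory. Section~\ref{sec:prelims} collects the facts we use. In Section~\ref{sec:one} we show that, with $p$ passes over one tape, the redundancy of compression for a given $k\ge1$ is $n2^{-\Theta(pM/\sigma^k)}$, up to constant factors and an additive $O(\sigma^k\log n)$. For $p\ge2$ and $M\ge\log^2n$ we also obtain redundancy $O(\sigma^k(n/(pM)+\log n))$ for all $k$ at once, which removes the $n^\epsilon$ gap. Section~\ref{sec:RW} contains our main result, Theorem~\ref{thm:main}: with several tapes the role of $pM$ is taken by $2^{\Theta(p)}M$, up to a factor of $\log n$, for both compression and decompression. In particular, the lower bounds of~\cite{Gag07} remain true with any constant number of tapes and $o(\log n)$ passes. We end by deducing a lower bound for inverting the BWT.

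\section{Preliminaries}\label{sec:prelims}

The alphabet is $\Sigma=\{0,\ldots,\sigma-1\}$ with $\sigma\ge2$, logarithms are binary, and $[N]=\{1,\ldots,N\}$. Throughout, $p\ge1$ and $M\ge\log n$ are integers. Hidden constants may depend on $\sigma$, the number of tapes and the tape alphabet, but not on $n$, $k$, $M$ or $p$. A \emph{compressor} outputs binary strings and gives different outputs to different inputs of the same length. We assume it is told the length, which it could otherwise find in one extra pass. In our lower bounds an algorithm with $M$ bits of memory is any machine with at most $2^M$ states. Its transitions may depend arbitrarily on $k$ and on the length of the uncompressed string, and its tapes may grow without limit.

For $w\in\Sigma^k$, let $w_s$ be the subsequence of characters of $s$ that are immediately preceded by $w$, their \emph{context}. Then $nH_k(s)=\sum_w|w_s|H_0(w_s)$, where $H_0$ is the entropy of the character frequencies~\cite{Man01}. Equivalently,
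\begin{equation}\label{eq:Hk}
nH_k(s)=\min_q\sum_{i=k+1}^n\log\frac1{q(s_i\mid s_{i-k}\cdots s_{i-1})}\,,
\end{equation}
where $q$ ranges over assignments of a distribution on $\Sigma$ to each context. It follows that $|u|H_0(u)+|v|H_0(v)\le|uv|H_0(uv)$.

We use arithmetic coding~\cite{WNC87,HV92} in the following form. Suppose at most $n$ characters are presented, each with a distribution given by integer weights of total $O(n)$, and the $i$th has probability $q_i>0$. Then they can be encoded in $\sum_i\log(1/q_i)+O(\log n)$ bits, including a final fixed-width field giving the code's length. Given the distributions, both encoding and decoding work from left to right in $O(\log n)$ bits of memory.

We also need two facts due to van Aardenne-Ehrenfest and de Bruijn~\cite{AB51}. The first concerns a directed multigraph in which every vertex has equal in-degree and out-degree. Fix a root, and order the edges leaving each vertex so that the last edges of the non-root vertices form a spanning tree directed toward the root. Then the walk from the root that always takes the first unused edge is an Eulerian circuit. The second is that, for $k\ge1$, there are $(\sigma!)^{\sigma^{k-1}}\ge2^{\sigma^k/2}$ strings $d$ of length $\sigma^k$ that, read cyclically, contain every $k$-tuple once. We call them De Bruijn strings of order $k$. Every prefix $s$ of $ddd\cdots$ has $H_k(s)=0$.

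\section{The Multipass and W-Streams models}\label{sec:one}

The algorithm in~\cite{Gag07} divides the input into blocks. To profit from extra passes we divide the set of contexts instead. This section concerns compression only; we do not claim its encodings can be decoded with the same resources.

\begin{theorem}\label{thm:oneUB}
In the Multipass model, $O(M)$ bits of memory and $p$ passes suffice to store $s$ in
\[nH_k(s)+O\bigl(n2^{-pM/\sigma^k}+\sigma^k\log n\bigr)\]
bits for any given $k$. If $p\ge2$ and $M\ge\log^2n$, they also suffice to store $s$ in $nH_k(s)+O(\sigma^k(n/(pM)+\log n))$ bits for all $k$ at once.
\end{theorem}

\begin{proof}
Let $x_k=pM/\sigma^k$. If $\sigma^k>\min(pM,n)$, then any encoding of $O(n)$ bits meets both bounds, so consider only $k$ with $\sigma^k\le\min(pM,n)$.

Fix $L$ with $2\le L\le n$. Split $\Sigma^k$ into $\min(p,\sigma^k)$ lexicographic ranges of at most $\lceil\sigma^k/p\rceil$ contexts each. We output the parameters and the first $k$ characters, in $O(\log n)$ bits. In pass $i$ we output one arithmetic code for the characters whose contexts are in the $i$th range. Each of those contexts has $\sigma$ counters, which count the characters seen in it and are reset whenever their sum reaches $L$. A character's weight is its count plus 1. The output determines $s$: a decoder can separate the codes by their length fields and run through them side by side, because the last $k$ characters decoded tell it which code holds the next one.

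The resets cut the strings $w_s$ into at most $n/L+\sigma^k$ chunks. A chunk $u$ containing $u_a$ copies of each $a\in\Sigma$ receives probability
\[\binom{|u|+\sigma-1}{\sigma-1}^{-1}\frac{\prod_au_a!}{|u|!}\ \ge\ (L+1)^{1-\sigma}\,2^{-|u|H_0(u)}\,.\]
By superadditivity the output has $nH_k(s)+O((n/L)\log L+\sigma^k\log n)$ bits. We use $O((\sigma^k/p)\log L+\log n)$ bits of memory. Taking $L=\min(n,2^{\lceil2x_k\rceil})$ proves the first claim.

For the second, take $L=\min(n,\lceil2x_k\rceil^2)$ for order $k$, so that $(n/L)\log L=O(n/x_k+\log n)$. We spend $\lfloor p/2\rfloor$ passes running the encoders for all the orders together, only counting the bits they would output. Since the $x_k\ge1$ form a geometric sequence, this takes
\[O\Bigl(\sum_k\bigl(M\log(2x_k)/x_k+\log n\bigr)\Bigr)=O(M+\log^2n)\]
bits of memory. In another $\lfloor p/2\rfloor$ passes we output the shortest encoding. It has $O(n)$ bits, so it also meets the bound for the larger orders. \qed
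\end{proof}

For one pass and a fixed order, redundancy that decays polynomially in the number of states is familiar from finite-memory prediction~\cite{RF00,MF04}. We now show that the dependence on $pM/\sigma^k$ above is right for every order and number of passes. We combine the substitution argument of~\cite{Gag07} with a count of Eulerian circuits, a standard tool for Markov redundancy (see, e.g.,~\cite{JS04}). We do the count from scratch because it must be uniform in $k$.

\begin{theorem}\label{thm:oneLB}
Let $k\ge1$ and $R\ge\sigma^k$. Suppose a compressor in the Multipass or W-Streams model, with $M$ bits of memory and $p$ passes, stores every string $x$ of length at most $n$ in $|x|H_k(x)+R$ bits. Then $R\ge n2^{-O(1+pM/\sigma^k)}$.
\end{theorem}

\begin{proof}
It is enough to treat W-Streams. Let $D=\sigma^k$ and $\Lambda=2^{\lceil C(1+pM/D)\rceil}$ for a large constant $C$. We show $R\ge n/(6\sigma\Lambda)$. This follows from $R\ge D$ if $3\sigma D\Lambda>n$, so assume $N=\lfloor n/(3\sigma D\Lambda)\rfloor\ge1$.

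The \emph{divergence} of an integer vector $\nu$ indexed by $\Sigma^{k+1}$ is the vector with entries $\sum_a(\nu(wa)-\nu(aw))$ for $w\in\Sigma^k$. Call $\nu$ \emph{balanced} if its divergence is zero and its entries lie in $[\Lambda,3\Lambda]$. The $(\Lambda+1)^{\sigma D}$ vectors with entries in $[0,\Lambda]$ have at most $(2\sigma\Lambda+1)^D$ different divergences. Take a largest set of them with equal divergence, subtract one fixed member from each, and add $2\Lambda$ to every entry. This produces at least $(\Lambda^{\sigma-1}/(2\sigma))^D$ balanced vectors.

For balanced $\nu$, let $\nu_w=\sum_a\nu(wa)$ and $h(\nu)=\sum_{w,a}\nu(wa)\log(\nu_w/\nu(wa))$. Form the multigraph on $\Sigma^k$ with $\nu(wa)$ edges labelled $a$ from $w$ to the last $k$ characters of $wa$. At each $w$, arrange the outgoing labels in a sequence ending with 0. By Stirling's formula, the number of ways to do this is
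\[\prod_w\frac{\nu(w0)}{\nu_w}\cdot\frac{\nu_w!}{\prod_a\nu(wa)!}\ \ge\ 2^{h(\nu)}\bigl(c_1\Lambda^{-(\sigma-1)/2}\bigr)^D\]
for a constant $c_1>0$. Following edges labelled 0 leads to $0^k$ from every vertex, so each arrangement yields an Eulerian circuit from $0^k$. The string $y$ of its labels has length at most $3\sigma D\Lambda$ and determines both $\nu$ and the arrangement. Let $Y$ be the set of all these strings, over all balanced $\nu$, and write $h(y)$ for $h(\nu)$. For a constant $c_2>0$,
\begin{equation}\label{eq:sum}
\sum_{y\in Y}2^{-h(y)}\ge\bigl(c_2\sqrt\Lambda\bigr)^D\,.
\end{equation}
Each $wa$ occurs at most $N\nu(wa)$ times in $y^N$, so $|y^N|H_k(y^N)\le Nh(y)$ by~\eqref{eq:Hk}.

Run the compressor on $y^N$ and fix one copy of $y$. Its \emph{image} in the first pass is the copy itself, and its image in each later pass is what was written while the previous image was being read. The copy's \emph{record} consists of $|y|$, the states before and after each image is read, and the $p$ strings output while the images are read. Its \emph{cost} is the total length of those strings. Copies of different $y,y'\in Y$ have different records. Otherwise we could replace that copy of $y$ in $y^N$ by $y'$ and, by induction on the passes, change neither the tapes outside the images nor the output.

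At most $n2^{2pM}(z+1)^p2^z$ records have cost $z$. Suppose every $y\in Y$ had a copy of cost $z(y)<h(y)+D=O(n)$. Then, as $M\ge\log n$,
\[2^{-D}\sum_y2^{-h(y)}\le\sum_y2^{-z(y)}\le\sum_{z\le O(n)}n2^{2pM}(z+1)^p=2^{O(pM)}\,,\]
where the hidden constants do not depend on $C$. This contradicts~\eqref{eq:sum} for large $C$. Hence, for some $y$, the output on $y^N$ has at least $N(h(y)+D)$ bits, and $R\ge ND\ge n/(6\sigma\Lambda)$. \qed
\end{proof}

When $pM\le n$, choosing $\sigma^k=\Theta(pM)$ shows that redundancy $\sigma^k\rho$ for all $k$, with $\rho\ge1$, requires $\rho=\Omega(n/(pM))$; this special case is essentially~\cite[Theorem~15]{Gag13}. The second bound of Theorem~\ref{thm:oneUB} therefore has optimal redundancy, up to a constant factor, whenever $pM\le n/\log n$.

\section{The Read-Write model}\label{sec:RW}

With several tapes, a constant number of extra passes can double the number of contexts we handle. Our algorithm follows Chen and Yap~\cite{CY91} in replacing random access to a table by a scan over many copies of it. We save passes by making the copies one memory load at a time.

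\begin{theorem}\label{thm:RWUB}
Let $\sigma^K\le n$. In the Read-Write model, $O(M)$ bits of memory and $O(\log(2+\sigma^K\log n/M))$ passes over $O(1)$ tapes of length $O(n\sigma^K\log n)$ suffice both to store $s$ in, and to recover it from, $nH_k(s)+O(\sigma^k\log n)$ bits for all $k\le K$ at once.
\end{theorem}

\begin{proof}
Let $G=\lceil\sigma^K\log n/M\rceil$. Order the nonempty strings of length at most $K+1$ by length and then lexicographically, and split them into $G$ consecutive groups of $O(M/\log n)$ strings. By repeated doubling we write at least $G$ copies of $s$ in $O(1+\log G)$ passes. In one more pass we use the $i$th copy to count the occurrences in $s$ of the strings in the $i$th group, and write the counts on a tape.

Let $T_k$ be the table of counts of $(k+1)$-tuples. The order-$k$ encoding consists of $n$, $k$, the first $k$ characters, $T_k$, and the arithmetic code of the other characters with the weights in $T_k$. It has at most $nH_k(s)+C\sigma^k\log n$ bits for a constant $C$. The $\sigma$ counts for each context are adjacent, so one pass over the counts, with $O(\log n)$-bit arithmetic, evaluates this bound to within 1 for each $k$ in turn. We keep the best $k$.

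We next write $n$ copies of $T_k$. Cut $T_k$ into $O(G)$ chunks of at most $M$ bits. In one pass, load each chunk and write a list of $n$ copies of it. Then repeatedly distribute the lists alternately onto two tapes and combine them in pairs, concatenating the $i$th items of the two lists for each $i$. A round takes $O(1)$ passes and halves the number of lists, rounding up. After $O(1+\log G)$ rounds a single list of $n$ copies of $T_k$ remains.

Finally, we encode $s$ in one pass, keeping the current context in memory and scanning a fresh copy of $T_k$ to find the weights for each character. The decoder reads $T_k$, copies it in the same way and decodes in one further pass. \qed
\end{proof}

For the lower bounds we fix some conventions. There are $t$ two-way infinite tapes, blank except for the input on the first, whose head starts just to the left of the input. A step moves at most one head, by one cell, and outputs at most one symbol. A \emph{configuration} consists of the state and the $t$ scanned symbols. We say a head \emph{reads} a cell when it enters it and \emph{writes} the cell when it leaves it, and we regard a cell's contents as changing only when it is written. Within a pass no head reverses, so each cell is read at most once and written at most once, and every read sees the contents from the start of the pass. A \emph{snapshot} consists of the time, the configuration and the head positions.

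\begin{lemma}\label{lem:time}
In a halting run with $M$ bits of memory and $p$ passes on an input of length at most $n$, each snapshot can be written in $O(pM)$ bits.
\end{lemma}

\begin{proof}
There are $\Phi=2^{O(M)}$ configurations. At the start of a pass, let $U$ be the number of cells that held the input or have been scanned; on each tape they form an interval containing the head. At most $U$ steps of the pass read such a cell. If $\Phi$ consecutive steps of the pass read none, then a configuration recurs while heads only move outward over blanks, and the machine never halts. So the pass has at most $\Phi(U+1)$ steps, and $U+1$ grows by a factor of at most $\Phi+1$. The whole run thus has $O(n)(\Phi+1)^p=2^{O(pM)}$ steps. \qed
\end{proof}

Our hard input for compression is a sequence of long words drawn from a small dictionary in an irregular order. We will show that most occurrences of a word are never processed together with another occurrence of it, and that the compressor must then spend output on each of them. To track which parts of the input meet, we use a decomposition modelled on the list machines of Grohe, Hernich and Schweikardt~\cite{GS05,GHS09} and the dependency graphs of Beame and Huynh~\cite{BH08}. The idea of covering the meetings by few monotone sequences is also theirs. What we add is the hard input and a way of charging the length of the output to individual words.

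Fix a compressor with $t$ tapes, $M$ bits and $p$ passes, and let $Q=(t+2)^{p+1}$. Consider its run on $x=x_1\cdots x_N0^{n-N\ell}$, where each \emph{piece} $x_j$ has length $\ell$. We build a directed acyclic graph whose nodes are intervals of cells, called \emph{blocks}, and intervals of steps, called \emph{segments}. The blocks of generation $i$ partition the tapes at the start of pass $i$.
\begin{itemize}
\item The blocks of generation 1 are the $N$ pieces, the two remaining rays of the first tape, and the other tapes. They have no parents.
\item Pass $i$ is divided into segments by cutting just before each step that moves a head from one block of generation $i$ to another. The \emph{parents} of a segment are the $t$ blocks containing the heads after its first step. Every cell it reads lies in one of them.
\item On each tape, the cells written by one segment of pass $i$, if any, form a block of generation $i+1$ whose parent is that segment. Within each block of generation $i$, each maximal interval not written in pass $i$ forms a block of generation $i+1$ whose parent is the old block.
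\end{itemize}
We count each node among its own ancestors, and say it \emph{depends on} $j$ if the $j$th piece is one of them. Blocks on a tape are ordered by position and segments by time. By \emph{monotone} we mean nondecreasing or nonincreasing.

\begin{lemma}\label{lem:structure}
There are at most $QN$ segments, each with at most $Q$ ancestors. Moreover, there are at most $Q$ monotone partial maps, each from the segments of one pass to $[N]$, such that a segment $S$ depends on $j$ exactly when one of them sends $S$ to $j$.
\end{lemma}

\begin{proof}
Let $b_i\ge t$ be the number of blocks of generation $i$, so $b_1=N+t+1\le(t+2)N$. Each boundary is crossed at most once in pass $i$, which therefore has at most $b_i$ segments. The cells written on a tape during the pass form an interval, so at most one old block per tape leaves two remnants. Thus $b_{i+1}\le tb_i+b_i+t\le(t+2)b_i$, and there are at most $N\sum_{i=1}^p(t+2)^i\le QN$ segments.

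If blocks of generation $i$ have at most $a$ ancestors, then segments of pass $i$ have at most $1+ta$, and blocks of generation $i+1$ have at most $2+ta\le(t+2)a$. This gives the bound on ancestors.

We claim that, on each tape, the dependencies of the blocks of generation $i$ are described by at most $(t+1)^{i-1}$ monotone partial maps. This is clear for $i=1$. The map from a segment of pass $i$ to its parent on a given tape is monotone. By composition, $t(t+1)^{i-1}$ maps describe the dependencies of these segments. On a given tape, the parent map is monotone on the new blocks whose parents are segments, and also on those whose parents are blocks. So $t(t+1)^{i-1}+(t+1)^{i-1}=(t+1)^i$ maps suffice for generation $i+1$, proving the claim. The segments of all the passes need at most $\sum_{i=1}^pt(t+1)^{i-1}\le Q$ maps. \qed
\end{proof}

Let $z_j$ be the number of bits output by the segments that depend on $j$, and let $A_j$ be the set of all ancestors of those segments.

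\begin{lemma}\label{lem:recover}
There is a procedure, determined by the compressor, $n$, $N$ and $\ell$, that for every $x$ and $j$ computes $x_j$ from a description of $z_j+O(pM(1+|A_j|))$ bits, consulting only the pieces $x_{j'}$ in $A_j$ with $j'\ne j$.
\end{lemma}

\begin{proof}
The description gives $j$ and lists the nodes of $A_j$ with pointers to their parents. For each block it gives the tape, generation and endpoints. For each segment it gives the snapshots before and after it and, if the segment depends on $j$, its output. Lemmas~\ref{lem:time} and~\ref{lem:structure} give the bound on its length.

The procedure tries each $y\in\Sigma^\ell$ in place of $x_j$ and \emph{replays} $A_j$ in chronological order. The contents of the blocks of generation 1 in $A_j$ are known. A segment is run from its first snapshot for the recorded number of steps, reading from its parents. A later block gets its contents from its parent. We reject $y$ unless, in every segment replayed, each head moves monotonically between its two recorded positions, the final snapshot is the recorded one, and the output agrees with any that was recorded. These conditions force each segment to read and write the same cells as it did originally. Clearly $x_j$ is accepted.

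Suppose $y$ is accepted, and let $x'$ be $x$ with the $j$th piece replaced by $y$. We claim that, at the time at which pass $i$ begins in the run on $x$, the following hold in the run on $x'$:
\begin{enumerate}
\item the snapshot is the original one;
\item blocks of generation $i$ that do not depend on $j$ have their original contents;
\item blocks of generation $i$ in $A_j$ have the contents computed in the replay.
\end{enumerate}
This is true for $i=1$. Assume it for $i$ and take the segments of pass $i$ in order. A segment that does not depend on $j$ has parents that do not, so it behaves as it did originally. A segment in $A_j$ has its parents in $A_j$, so it behaves as it did in the replay. Every segment is of at least one of these kinds. Hence every segment writes the same cells as before, gives its original output and ends in its original snapshot. In particular, it leaves untouched the cells that later segments of the pass read. Each block of generation $i+1$ now inherits the second and third properties from its parent, and the claim follows.

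Therefore the run on $x'$ halts with the same output as the run on $x$. This means $x'=x$, so $x_j$ is the only string accepted. \qed
\end{proof}

The next lemma supplies the order in which the words appear.

\begin{lemma}\label{lem:order}
For $N\ge m\ge1$ there is a sequence $\alpha\in[m]^N$ with the following property. If $J\subseteq[N]$ and $g:J\to[N]$ is monotone, with $g(j)\ne j$ and $\alpha_{g(j)}=\alpha_j$ for all $j\in J$, then $|J|<8N/m^{1/4}$.
\end{lemma}

\begin{proof}
Let $u=\lceil8N/m^{1/4}\rceil$. We may assume $u\le N$, and it suffices to exclude $|J|=u$. There are at most $2\binom Nu\binom{2N}u$ choices of $J$ and a monotone $g$ without fixed points. For each, the graph with edges $\{j,g(j)\}$ has at least $u$ non-isolated vertices, so it contains a forest with at least $u/2$ edges. A uniformly random $\alpha$ thus satisfies all the equalities with probability at most $m^{-u/2}$. The probability that it does so for some choice is at most
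\[2\left(\frac{2e^2N^2}{u^2\sqrt m}\right)^u\le2\left(\frac{2e^2}{64}\right)^u<1\,,\]
so some $\alpha$ has the property. \qed
\end{proof}

\begin{theorem}\label{thm:RWenc}
For every constant $t$ there is a constant $\delta>0$ such that the following holds when $\sigma^k\le n$ and $p\le\delta\log(\sigma^k/M)$. Every compressor in the Read-Write model with $t$ tapes, $M$ bits of memory and $p$ passes outputs at least $n/(16(t+2)^{p+1})$ bits on some string $s$ of length $n$ with $H_k(s)=O((M/\sigma^k)^{1/4})$.
\end{theorem}

\begin{proof}
Let
\[m=\lfloor(\sigma^k/M)^{1/3}\rfloor\,,\qquad\ell=mM\,,\qquad N=\lfloor n/\ell\rfloor\ge m^2\,.\]
Since $\sigma^k/M\ge2^{p/\delta}$, a small enough $\delta$ ensures $m\ge CQ^8$ for any constant $C$ we wish. Take $\alpha$ from Lemma~\ref{lem:order} and choose words $v_1,\ldots,v_m\in\Sigma^\ell$ independently and uniformly. Let $x_j=v_{\alpha_j}$ and $s=x_1\cdots x_N0^{n-N\ell}$. We first fix words for which $s$ has two properties.

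Call $v_a$ \emph{cheap} if the procedure of Lemma~\ref{lem:recover} returns it on some description shorter than $\ell/2$ bits while consulting only pieces $x_{j'}$ with $\alpha_{j'}\ne a$. Once the other words are fixed, fewer than $2^{1+\ell/2}$ strings can be returned in this way. So the probability that some word is cheap is at most $m2^{1-\ell/2}<1/2$.

Call a position of $s$ \emph{regular} if it lies in one piece together with its context, and that context occurs at only one place in the dictionary $v_1,\ldots,v_m$. The first $k$ positions of the pieces number $Nk\le n/m$, because $k\le\log n\le M$. The final zeros number less than $\ell\le n/m$. Two different windows of length $k$ in the dictionary agree with probability $\sigma^{-k}$, even if they overlap. So any other position is irregular with probability at most $m\ell/\sigma^k\le1/m$. By Markov's inequality, with probability at least $1/2$ there are at most $6n/m$ irregular positions. Fix words for which this holds and no word is cheap.

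There is a function of the context that predicts the character at every regular position. In~\eqref{eq:Hk}, let $q$ put mass $1-1/m$ on this prediction and spread the remaining mass uniformly over $\Sigma$. Then
\[H_k(s)\le\log\frac m{m-1}+\frac6m\log(\sigma m)=O\bigl((M/\sigma^k)^{1/4}\bigr)\,.\]

Now consider the run on $s$, and let $Z$ be the length of its output. Call $j$ \emph{matched} if some segment depends both on $j$ and on some $j'\ne j$ with $\alpha_{j'}=\alpha_j$. In that case there are a segment $S_j$ and two maps $f,f'$ from Lemma~\ref{lem:structure} with $f(S_j)=j$ and $f'(S_j)=j'$. Among the indices $j$ assigned the same pair $(f,f')$, the map $j\mapsto S_j$ is monotone because $f$ is, and hence so is $j\mapsto f'(S_j)$. By Lemma~\ref{lem:order}, at most $8Q^2N/m^{1/4}\le N/2$ indices are matched.

If $j$ is not matched, then $A_j$ contains no piece $x_{j'}$ with $j'\ne j$ and $\alpha_{j'}=\alpha_j$. As $v_{\alpha_j}$ is not cheap, Lemma~\ref{lem:recover} gives
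\[\ell/2\le z_j+O(pM(1+|A_j|))\,.\]
Each segment depends on at most $Q$ indices, so $\sum_jz_j\le QZ$. There are at most $QN$ segments, each contributing at most $Q$ nodes to each of at most $Q$ sets $A_j$, so $\sum_j|A_j|\le Q^3N$. Summing over the unmatched indices, we get
\[N\ell/4\le QZ+O(pMQ^3N)\,.\]
Since $p\le Q$ and $\ell\ge CQ^8M$, the last term is at most $N\ell/8$ for large $C$. Therefore $Z\ge N\ell/(8Q)\ge n/(16Q)$. \qed
\end{proof}

Although periodic strings are easy to compress with two tapes, they remain hard to decompress. To show this we trace the computation backward from the output.

\begin{theorem}\label{thm:RWdec}
For every constant $t$ there is a constant $\delta>0$ such that the following holds when $\sigma^k\le n$ and $p\le\delta\log(\sigma^k/M)$. For every algorithm in the Read-Write model with $t$ tapes and $M$ bits of memory, there is a string $s$ of length $n$ with $H_k(s)=0$ that it cannot produce in $p$ passes from any input of fewer than $n/(8(t+1)^p)$ bits.
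\end{theorem}

\begin{proof}
Let $P=(t+1)^p$ and $N=\lfloor n/\sigma^k\rfloor$. Let $d$ be a De Bruijn string of order $k$ and let $s$ be the prefix of $ddd\cdots$ of length $n$. Suppose the algorithm produces $s$ from $Z\le n$ bits in $p$ passes, some of which may be empty. We derive a description of $d$.

For each $j\in[N]$ and $i=p+1,p,\ldots,1$ we define a list $W_j^i$ of intervals of cells, starting with $W_j^{p+1}$ empty. Given $W_j^{i+1}$, the \emph{windows} of $j$ in pass $i$ are the following intervals of steps, when they exist:
\begin{itemize}
\item for each $I\in W_j^{i+1}$, the steps from the first to the last one in the pass that writes a cell of $I$;
\item the steps from the first to the last one in the pass that outputs a character of the $j$th copy of $d$.
\end{itemize}
We obtain $W_j^i$ from $W_j^{i+1}$ by adding, for each window, the at most $t$ intervals of cells read during it. Thus $|W_j^i|+1\le(t+1)(|W_j^{i+1}|+1)$, and every list has fewer than $P$ intervals.

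Suppose we know the contents of the intervals in $W_j^i$ at the start of pass $i$, and the snapshots at both ends of each window. Replaying the windows gives the part of the $j$th copy output in that pass. It also gives every symbol written in the intervals of $W_j^{i+1}$, and so their contents at the start of the next pass. Hence a fixed procedure computes $d$ from $Z$, the endpoints of all these intervals, the snapshots, and the input bits covered by $W_j^1$. By Lemma~\ref{lem:time}, everything but those input bits takes $O(p^2PM)$ bits.

Let $\omega_i$ be the maximum, over cells, of the number of $j$ for which $W_j^i$ covers the cell. If a step lies in the window defined by an interval $I$, then just before that step the head on $I$'s tape is in $I$. Also, the output windows of different copies are disjoint. So a step of pass $i$ lies in windows of at most $t\omega_{i+1}+1$ indices $j$. Each cell is read at most once in the pass, whence $\omega_i\le(t+1)\omega_{i+1}+1$. As $\omega_{p+1}=0$, we have $\omega_1\le P$. For some $j$, therefore, $W_j^1$ covers at most $PZ/N$ input bits, and $d$ has a description of $PZ/N+O(p^2PM)$ bits.

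There are at least $2^{\sigma^k/2}$ choices of $d$, so one of them has no description shorter than $\sigma^k/2-1$ bits. For small enough $\delta$, the term $O(p^2PM)$ is at most $\sigma^k/4-1$. For this $d$ we conclude that $Z\ge N\sigma^k/(4P)\ge n/(8P)$. \qed
\end{proof}

Together, the three theorems of this section give the tradeoff for several tapes.

\begin{theorem}\label{thm:main}
The following hold for deterministic algorithms in the Read-Write model, with $\sigma$ constant and $M\ge\log n$.
\begin{enumerate}
\item $O(M)$ bits of memory and $O(p)$ passes over $O(1)$ tapes of polynomial length suffice both to store $s$ in, and to recover it from,
\[nH_k(s)+O\left(\sigma^k\left(1+\frac n{2^pM}\right)\log n\right)\]
bits for all $k$ at once.
\item Let $t$ and $\lambda$ be constants and let $\rho\ge1$. Suppose $t$ tapes, $M$ bits of memory and $p$ passes suffice either to store every $s$ of length $n$ in, or to recover it from, $\lambda nH_k(s)+\sigma^k\rho$ bits for all $k$ at once. Then
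\[\rho\ge\frac n{2^{O(p)}M}\,,\]
where the hidden constant may also depend on $\lambda$.
\item If $M\le n/\log^2n$ then, with $O(M)$ bits of memory and a sufficiently large constant number of tapes, $\Theta(\log(n/M))$ passes are necessary and sufficient for the bound $O(nH_k(s)+\sigma^k\log n)$ for all $k$ at once. This holds for compression and for decompression separately.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, apply Theorem~\ref{thm:RWUB} with the largest $K$ such that $\sigma^K\le\min(n,2^pM/\log n)$. The encoding has $O(n)$ bits, and for $k>K$ the stated redundancy is $\Omega(n)$.

For the second, let $C\ge1/\delta$ be a large constant, where $\delta$ is small enough for Theorems~\ref{thm:RWenc} and~\ref{thm:RWdec}. Let $k$ be least with $\sigma^k\ge2^{Cp}M$, so $\sigma^k<\sigma2^{Cp}M$. If $\sigma^k>n$, then the claim follows from $\rho\ge1$. Otherwise one of those theorems gives a string $s$ that requires at least $n/(16Q)$ bits, while
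\[\lambda nH_k(s)=O(\lambda n2^{-Cp/4})\le n/(32Q)\]
for large $C$. Hence $\sigma^k\rho\ge n/(32Q)$, and $\rho\ge n/(32\sigma Q2^{Cp}M)$.

For the third, sufficiency is the first part with $p=\lceil\log(n/M)\rceil$. The second part with $\rho=O(\log n)$ gives $2^{O(p)}=\Omega(n/(M\log n))=\Omega(\sqrt{n/M})$, which proves necessity. \qed
\end{proof}

Taking $M=O(n^c)$ and $\rho=O(n^{1-c-\epsilon})$, for constants $c,\epsilon>0$ with $c+\epsilon<1$, shows that the bound ruled out for one tape in~\cite{Gag07} requires $\Omega(\log n)$ passes with any constant number of tapes. An entropy-only bound has the form $\lambda nH_k^*(s)+g_k$, where $g_k$ does not depend on $n$ and Manzini's modified entropy~\cite{Man01} satisfies $nH_k^*(s)\le nH_k(s)+O(\sigma^k\log n)$; see~\cite{Gag13}. If $g_k=O(\sigma^k)$ and $M\le n^{1-\Omega(1)}$, then such a bound also requires $\Omega(\log n)$ passes, matching the upper bound in~\cite{Gag13}. We have not determined the constant in the exponent of $2^{\Theta(p)}$, nor whether $n/2^{O(p)}$ can be replaced by $\Omega(n)$ in Theorems~\ref{thm:RWenc} and~\ref{thm:RWdec}.

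We close with the BWT, defined as in~\cite{Gag07}: it appends a sentinel to $s$ and sorts the characters by their preceding contexts, read backward. The reduction from sorting given there shows that computing it takes $\Omega(\log n)$ passes. Theorem~\ref{thm:RWdec} gives a bound for the opposite direction.

\begin{corollary}
In the Read-Write model with $O(1)$ tapes and $M$ bits of memory, where $\log n\le M\le n/\log^2n$, deterministically inverting the BWT takes $\Omega(\log(n/M))$ passes, even for binary $s$.
\end{corollary}

\begin{proof}
If $H_k(s)=0$, then characters of $s$ with the same context of length $k$ are equal, so the BWT of $s$ has $O(\sigma^k+k)=O(\sigma^k)$ runs. It can thus be written on a tape from $O(\sigma^k\log n)$ bits in one pass. An inversion algorithm with $p$ passes therefore yields an algorithm that produces every such $s$ from $O(\sigma^k\log n)$ bits, using one more tape, $O(M)$ bits of memory and $p+O(1)$ passes. Let $k$ be least with $\sigma^k\ge2^{Cp}M$, for a large constant $C$. Either $\sigma^k>n$ or, by Theorem~\ref{thm:RWdec}, $\sigma^k\log n\ge n/2^{O(p)}$. In both cases $2^{O(p)}\ge n/(M\log n)\ge\sqrt{n/M}$. \qed
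\end{proof}

\begin{thebibliography}{99}

\bibitem{AB51}
T.~van Aardenne-Ehrenfest and N.~G. de Bruijn.
Circuits and trees in oriented linear graphs.
\emph{Simon Stevin}, 28:203--217, 1951.

\bibitem{BH08}
P.~Beame and T.~Huynh.
On the value of multiple read/write streams for approximating frequency moments.
In \emph{Proc.\ 49th FOCS}, pages 499--508, 2008.

\bibitem{BW94}
M.~Burrows and D.~J. Wheeler.
A block-sorting lossless data compression algorithm.
Technical report, Digital Equipment Corporation, 1994.

\bibitem{CY91}
J.~Chen and C.-K. Yap.
Reversal complexity.
\emph{SIAM Journal on Computing}, 20(4):622--638, 1991.

\bibitem{Gag07}
T.~Gagie.
Bounds for compression in streaming models.
arXiv:0711.3338, 2007.

\bibitem{Gag13}
T.~Gagie.
On the value of multiple read/write streams for data compression.
In \emph{Information Theory, Combinatorics, and Search Theory}. Springer, 2013. arXiv:1204.1215.

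\bibitem{GHS09}
M.~Grohe, A.~Hernich, and N.~Schweikardt.
Lower bounds for processing data with few random accesses to external memory.
\emph{Journal of the ACM}, 56(3), 2009.

\bibitem{GS05}
M.~Grohe and N.~Schweikardt.
Lower bounds for sorting with few random accesses to external memory.
In \emph{Proc.\ 24th PODS}, pages 238--249, 2005.

\bibitem{HS08}
A.~Hernich and N.~Schweikardt.
Reversal complexity revisited.
\emph{Theoretical Computer Science}, 401(1--3):191--205, 2008.

\bibitem{HV92}
P.~G. Howard and J.~S. Vitter.
Analysis of arithmetic coding for data compression.
\emph{Information Processing and Management}, 28(6):749--763, 1992.

\bibitem{JS04}
P.~Jacquet and W.~Szpankowski.
Markov types and minimax redundancy for Markov sources.
\emph{IEEE Transactions on Information Theory}, 50(7):1393--1402, 2004.

\bibitem{Man01}
G.~Manzini.
An analysis of the Burrows-Wheeler Transform.
\emph{Journal of the ACM}, 48(3):407--430, 2001.

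\bibitem{MF04}
E.~Meron and M.~Feder.
Finite-memory universal prediction of individual sequences.
\emph{IEEE Transactions on Information Theory}, 50(7):1506--1523, 2004.

\bibitem{MP80}
J.~I. Munro and M.~S. Paterson.
Selection and sorting with limited storage.
\emph{Theoretical Computer Science}, 12:315--323, 1980.

\bibitem{RF00}
D.~Rajwan and M.~Feder.
Universal finite memory machines for coding binary sequences.
In \emph{Proc.\ Data Compression Conference}, 2000.

\bibitem{Ruh03}
J.~M. Ruhl.
\emph{Efficient Algorithms for New Computational Models}.
PhD thesis, Massachusetts Institute of Technology, 2003.

\bibitem{WNC87}
I.~H. Witten, R.~M. Neal, and J.~G. Cleary.
Arithmetic coding for data compression.
\emph{Communications of the ACM}, 30(6):520--540, 1987.

\end{thebibliography}

\end{document}
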